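# Planting with Negligible Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subgraph planted in a random graph is conjectured to be hard to find, yet counting edges or short cycles detects it with inverse-polynomial advantage. We show that these traces can be erased under the standard planted clique conjecture. A sampler running in time $n^{2+o(1)}$ outputs an $n$-vertex graph that contains a biclique with sides of size $n^{1/4-\alpha}$, and no polynomial-size circuit distinguishes this graph from $\mathcal G(n,1/2)$ with non-negligible advantage. The best previous construction achieves advantage $n^{-c}$ in a time whose exponent grows with $c$.

Our method also works when some planted vertices are revealed. It gives private simultaneous messages protocols for all two-party Boolean functions on $[N]\times[N]$, and secret sharing for all forbidden-graph access structures on $N$ parties, with public information, $O(\log N)$-bit messages and negligible security error. Earlier schemes with such short messages had inverse-polynomial error and used assumptions introduced for the purpose.

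Finally, we prove that the hardness of refuting cliques of size $n^{\Omega(1)}$ in $\mathcal G(n,p)$ is equivalent for all constants $p$. In particular, it follows at every density from the conjecture at density $1/2$.

## 1 Introduction

Let $\mathcal G(n,p)$ be the Erdős–Rényi distribution. Let $\mathcal G(n,1/2,k)$ be obtained from $\mathcal G(n,1/2)$ by turning a uniformly random set of $k$ vertices into a clique. Finding this set is the *planted clique problem* of Jerrum [Jer92] and Kučera [Kuč95]. Polynomial-time algorithms are known only for $k=\Omega(\sqrt n)$ [AKS98]. We use the following form of the conjecture that this bound is essentially optimal.

**Conjecture 1.1** (Planted Clique Conjecture). *For every constant $\alpha>0$, every family $A$ of polynomial-size randomized circuits and all large $n$, there is some $k\ge n^{1/2-\alpha}$ for which $A$ distinguishes $\mathcal G(n,1/2,k)$ from $\mathcal G(n,1/2)$ with advantage less than $1/3$.*

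Hirahara and Shimizu [HS24] proved that this statement is equivalent to the search version and to many other variants. They also showed that it determines the best efficient advantage, which is $k^2/n$ up to a factor $n^{o(1)}$ when the clique size is binomial with mean $k$.

Cryptography needs more than this. Call a distribution on $n$-vertex graphs *pseudorandom* if every polynomial-size circuit family distinguishes it from $\mathcal G(n,1/2)$ with *negligible* advantage, that is, $n^{-\omega(1)}$. The planted clique distribution is not pseudorandom, because it has too many edges. This defect has affected applications.

- It refutes the small-advantage conjecture of [ERSY22], as observed in [HS24].
- Abram, Beimel, Ishai, Kushilevitz and Narayanan [ABIKN23] used planted graphs to build cryptography with logarithmic-size messages, but only with inverse-polynomial security.

Nagda and Raghavendra [NR25] showed that the planted distribution can be improved. For every constant $c$, they sample graphs with an $n^{1/2-\alpha}$-clique on which efficient tests have advantage $o(n^{-c})$. Their sampler works with all polynomials of a degree $d=d(c)$ and takes time $n^{O(d)}$, so it does not reach negligible advantage in polynomial time.

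The difficulty is that the adversary is chosen after the sampler. A sampler with a fixed polynomial running time has to correct statistics that it has no time to compute.

### 1.1 Our Results

We show that this is possible for planted subgraphs of polynomial size.

**Theorem 1.2.** *Assume Conjecture 1.1.*

1. *Fix $q\ge2$ and $\alpha>0$. There is a randomized algorithm running in time $n^{2+o(1)}$ that takes a $q$-partite graph $F$ on at most $n^{1/(2q)-\alpha}$ vertices, together with its partition. It outputs a pseudorandom $n$-vertex graph $G$ and a copy of $F$ in $G$. The copy preserves both edges and non-edges between different parts.*
2. *There is a randomized polynomial-time algorithm that takes any graph $F$ on $n^{o(1)}$ vertices and outputs a pseudorandom $n$-vertex graph $G$ and an induced copy of $F$ in $G$.*

Thus pseudorandom graphs can contain bicliques with sides of size $n^{1/4-\alpha}$, and cliques of any subpolynomial size. We do not obtain negligible advantage for *cliques* of polynomial size. That case remains open, and Section 2.2 explains the obstacle.

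#### Refutation at Every Density

Adding random edges shows that hardness at density $p$ implies hardness at every larger density. The other direction is a known open question (see [BBH18]), and some reductions therefore assume the conjecture at all constant densities [HWX15]. We prove this direction, with a loss in the exponent, for refutation, which is the second equivalence class studied in [HS24].

A circuit *refutes $k$-cliques in $\mathcal G(n,p)$ with probability $\varepsilon$* if it accepts no graph containing a $k$-clique and accepts $G\sim\mathcal G(n,p)$ with probability at least $\varepsilon$. Let $\kappa(p)$ be the infimum of all $a>0$ such that, for some constant $c$ and infinitely many $n$, a circuit of size $n^c$ refutes $\lceil n^a\rceil$-cliques in $\mathcal G(n,p)$ with probability $n^{-c}$.

**Theorem 1.3.** *The function $\kappa$ is nondecreasing, and $\kappa(pp')\ge\kappa(p)\kappa(p')$ for all $p,p'\in(0,1)$. Consequently, the following are equivalent.*

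1. *$\kappa(p)>0$ for some $p\in(0,1)$.*
2. *$\kappa(p)>0$ for every $p\in(0,1)$.*

*Moreover, Conjecture 1.1 implies $\kappa(p)\ge p/2$ for every $p\in(0,1)$.*

The corresponding equivalence for the search and decision versions remains open.

### 1.2 Cryptography with Logarithmic Messages

Abram et al. [ABIKN23] asked whether $O(\log N)$-bit messages can be secure against all $\mathrm{poly}(N)$-time adversaries when public information is available. Such an adversary can enumerate every possible message.

They gave constructions with advantage $N^{-\Omega(1)}$, and constructions with negligible advantage whose messages have $\omega(\log N)$ bits. Their assumptions are variants of the planted clique conjecture in which some planted vertices are leaked; see [BJRZ24] for low-degree evidence. We obtain logarithmic messages and negligible advantage together, from Conjecture 1.1 alone.

**Theorem 1.4.** *Assume Conjecture 1.1. There are polynomial-time algorithms $\mathsf{Setup}$, $\mathsf{Dec}$ and $\mathsf{Sim}$ with the following properties. On input a symmetric matrix $F\in\{\pm1\}^{N\times N}$, the algorithm $\mathsf{Setup}$ outputs a public string $G$ and names $z_1,\dots,z_N$ of $O(\log N)$ bits each. For all $i\ne j$:*

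1. *$\mathsf{Dec}(G,z_i,z_j)=F(i,j)$ with probability $1$.*
2. *Every circuit family of size $\mathrm{poly}(N)$ distinguishes $(G,z_i,z_j)$ from $\mathsf{Sim}(1^N,F(i,j))$ with advantage $N^{-\omega(1)}$.*

**Corollary 1.5.** *Under Conjecture 1.1, the following exist with polynomial-time setup, public information, perfect correctness and negligible security error.*

1. *A private simultaneous messages protocol for every $f:[N]\times[N]\to\{0,1\}$, with $O(\log N)$-bit messages. Here Alice and Bob each send one message to a referee, who learns $f(x,y)$ and nothing else about their inputs $x,y$.*
2. *A scheme for sharing a bit under every forbidden-graph access structure on $N$ parties, with $O(\log N)$-bit shares. Here the edges of a given graph and all triples are authorized, and all other pairs are not.*

The constant in $O(\log N)$ is very large, and we have not optimized it.

## 2 Proof Overview

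A natural way to cancel the traces of a planted subgraph is to plant an opposite one. This cannot suffice. For every nonzero pattern with independently assigned vertex labels, the signed count of $4$-cycles has positive mean, because this mean is proportional to the trace of a fourth power. We use rejection sampling instead.

### 2.1 Dividing by the Likelihood Ratio

Let $P$ be a planted distribution and $Q$ the uniform distribution. Let $L$ be the likelihood ratio of $P$ to $Q$, truncated to subgraphs on at most $D$ vertices, where $D\to\infty$ slowly. This is the truncation used in pseudo-calibration [BHKKMP19]. Conjecture 1.1 implies that every efficient $f$ satisfies

$$\mathbb E_P[f]=\mathbb E_Q[fL]+n^{-\omega(1)}.$$

The idea behind this identity is due to Nagda and Raghavendra [NR25]: subtract the low-degree part of $f$, then resample most vertices. (See [NW26] for related work on Gaussian models.) We prove the version that we need, which allows arbitrary patterns, revealed vertices and labels that are forced to appear.

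Suppose that $1/L$ were efficient. Applying the identity to $f=A/L$, for a test $A$, would then show that $P$ reweighted by $1/L$ is pseudorandom.

### 2.2 An Unbiased Estimator

Evaluating $L$ directly takes time $n^{\Theta(D)}$. However, rejection sampling needs only a coin with the correct bias. It is therefore enough to have a *small* random variable $X$ with mean $L-1$. For independent copies of $X$, the series $1-X_1+X_1X_2-\cdots$ has mean $1/L$. This is the classical Monte Carlo inversion of von Neumann and Ulam [FL50].

Suppose that $k$ vertices are planted. A subgraph $H$ on $t$ vertices has about $n^t$ placements, each with coefficient about $(k/n)^t$ in $L$. Sampling one placement gives an estimate of size $k^t$, which is far too large.

Instead, we sample only the vertices outside an independent set $S$ of $H$, and we sum exactly over all placements of $S$. The sum is easy to compute. It also has square-root cancellation, so the estimate has size about $k^tn^{-|S|/2}$.

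For a $q$-partite pattern only $q$-colorable graphs $H$ contribute, so we may take $|S|\ge t/q$. This gives the exponent $1/(2q)$. For a clique all graphs $H$ contribute, including those with no large independent set.

### 2.3 Revealing Two Names

Following [ABIKN23], we plant the matrix $F$ in the public graph and let each name point to planted vertices. A single weight must now correct the distribution of $(G,z_i,z_j)$ for all pairs $i,j$ at once. We look for a weight that is a sum of functions of at most two names. For each $G$, the requirements form a linear system of polynomial size.

We cannot compute the matrix of this system, but we have unbiased estimates of its entries. We show that every such estimate of the matrix is close to the identity. The series above therefore inverts it in expectation.

### 2.4 Nested Cliques

Write a graph of density $pp'$ as $G\cap G'$. Plant a large clique in $G$, and plant a smaller clique in $G'$ *inside* the first one. The inner clique is hidden even from an observer who knows the outer one. Once the inner clique is removed, the outer one is hidden as well. Theorem 1.3 is the analogue of this hybrid argument for refutation.

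### 2.5 Organization

Section 3 collects the tools that we use. Section 4 proves the identity of Section 2.1 and constructs the estimator. Sections 5, 6 and 7 prove Theorems 1.2, 1.4 and 1.3, respectively.

## 3 Preliminaries

We identify a graph with a vector of signs $G_e\in\{\pm1\}$, where $+1$ denotes an edge. For a set $H$ of pairs, let $\chi_H(G)=\prod_{e\in H}G_e$. We write $(n)_t=n(n-1)\cdots(n-t+1)$, and $\mathrm{negl}$ for a quantity of absolute value $n^{-\omega(1)}$. Inequalities are claimed for all large $n$. Real numbers and probabilities are rounded to negligible precision without further comment.

A family of real functions is *efficient* if it is the expected output of a family of polynomial-size randomized circuits whose outputs are bounded by $\mathrm{poly}(n)$ in absolute value. Efficient functions are closed under sums, products and averaging over efficiently samplable inputs.

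Since circuits are non-uniform, a negligible bound that holds for every sequence of parameters holds uniformly over the parameters. To see this, take the worst choice for each $n$.

**Lemma 3.1** (Hypercontractivity; [OD14, Theorem 9.21]). *If $f$ is a polynomial of degree at most $d$ in independent uniform signs and $s\ge2$, then $\|f\|_s\le(s-1)^{d/2}\|f\|_2$.*

For an $n_0$-vertex graph $G$, let $\mathrm{Emb}(G)$ be the $n$-vertex graph obtained by placing $G$ at a uniformly random injective location and choosing all other pairs uniformly.

**Lemma 3.2** (Embedding; [HS24, Theorem 2.4]). *Let $h$ be a $[0,1]$-valued function with $\mathbb E_{\mathcal G(n,1/2,k)}[h]\ge\varepsilon$, where $\varepsilon\ge4\exp(-n\gamma^2/(8n_0))$. Then*

$$\Pr_{G\sim\mathcal G(n_0,1/2,k)}\big[\mathbb E\,h(\mathrm{Emb}(G))\ge\varepsilon/2\big]\ge1-\gamma.$$

We always take $\gamma=1/10$ and $n_0=\lfloor n/\log^2n\rfloor$, which permits any inverse-polynomial $\varepsilon$.

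## 4 The Truncated Likelihood Ratio

### 4.1 Planted Models

Fix a constant $\alpha\in(0,1/4]$.

**Definition 4.1.** A *planted model* consists of:

- a set $\Lambda$ of $\mathrm{poly}(n)$ labels and a symmetric function $W:\Lambda^2\to[-1,1]$, extended by zero to an extra label $\bot$;
- a set $R\subseteq[n]$ of $r\le8$ *roots*, each with a given label;
- a list of $b\ge0$ *forced labels*;
- a number $k$ with $1\le k\le n^{1/2-\alpha}$ and $b^2|\Lambda|\le kn^{-\alpha}$.

Let $\rho=k/n$. To sample a graph, place the forced labels on uniformly random distinct non-roots. Give every other non-root, independently, a uniform label from $\Lambda$ with probability $\rho$, and the label $\bot$ otherwise. Given the resulting labeling $\ell$, choose the signs $G_{uv}$ independently with means $W(\ell(u),\ell(v))$.

The pairs inside $R$ are independent of all other pairs. Let $P$ be the distribution of the other pairs, and let $Q$ be the uniform distribution on the same coordinates. For a set $H$ of these pairs, let $t(H)$ be the number of non-roots that it covers, and let $c_H=\mathbb E_P[\chi_H]$.

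Fix integers $D=D(n)\to\infty$ with $D\le(\log n)^{1/3}$, so that $D^{O(D^2)}=n^{o(1)}$. Define

$$L_d=\sum_{t(H)\le d}c_H\chi_H,\qquad L=L_D.$$

For $t\le D$, the probability that $t$ given non-roots all have labels in $\Lambda$ is

$$p_t=\sum_{j=0}^t\binom tj\frac{(b)_j\,(n-r-b)_{t-j}}{(n-r)_t}\,\rho^{t-j}\le\Big(\rho+\frac b{n-r-D}\Big)^t\le(2\rho)^t.\tag{1}$$

Hence $|c_H|\le(2\rho)^{t(H)}$ whenever $t(H)\le D$. At most $n^t2^{t(t+r)}$ sets $H$ have $t(H)=t$. So for every constant $d\ge0$,

$$\mathbb E_Q[(L-L_d)^2]\le\sum_{t>d}\big(2^{D+r+2}k^2/n\big)^t\le n^{-\alpha d}.\tag{2}$$

### 4.2 Efficient Functions See Only $L$

We first show that planting a clique cannot greatly increase the mean of an efficient nonnegative function.

**Lemma 4.2.** *Assume Conjecture 1.1. For every constant $\alpha'>0$, every efficient $h\ge0$ and every $K\le n^{1/2-\alpha'}$,*

$$\mathbb E_{\mathcal G(n,1/2,K)}[h]\le n^2\,\mathbb E_{\mathcal G(n,1/2)}[h]+\mathrm{negl}.$$

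*Proof.* Scale $h$ so that $h\le1$, and write $a$ for the left-hand side. Suppose that $a\ge n^2\,\mathbb E_{\mathcal G(n,1/2)}[h]+n^{-c}$ for some constant $c$ and infinitely many $n$.

Let $B$ be the circuit that takes an $n_0$-vertex graph $G$, estimates $\mathbb E\,h(\mathrm{Emb}(G))$ to within $a/10$ except with probability $2^{-n}$, and accepts if the estimate is at least $3a/8$. By Lemma 3.2, $B$ accepts $\mathcal G(n_0,1/2,K)$ with probability at least $0.9-2^{-n}$. By Markov's inequality, it accepts $\mathcal G(n_0,1/2)$ with probability at most $4/n^2+2^{-n}$.

Now use the resampling step of [HS24, Lemma 5.7]. For each $i=0,\dots,n_0$, resample all pairs that meet the first $i$ vertices, permute the vertices randomly, and run $B$. Accept if any run accepts.

On $\mathcal G(n_0,1/2)$ this test accepts with probability $o(1)$. On $\mathcal G(n_0,1/2,K')$ with $K'\ge K$, consider the first $i$ that leaves exactly $K$ clique vertices. The query for this $i$ has distribution $\mathcal G(n_0,1/2,K)$, so the test accepts with probability at least $0.9-o(1)$. Since $K\le n_0^{1/2-\alpha'/2}$, this contradicts Conjecture 1.1. □

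**Proposition 4.3.** *Assume Conjecture 1.1. In every planted model, every efficient $f$ satisfies $\mathbb E_P[f]=\mathbb E_Q[fL]+\mathrm{negl}$.*

*Proof.* Scale $f$ so that $|f|\le1$, and fix a constant $d$. Split the Fourier expansion as $f=f^{\le d}+f^{>d}$ according to $t(H)$. Then $\mathbb E_P[f^{\le d}]=\mathbb E_Q[fL_d]$. By (2), and because $d$ is arbitrary, it suffices to prove

$$|\mathbb E_P[f^{>d}]|\le O(n^{1-\alpha d/4})+\mathrm{negl}.\tag{3}$$

Let $\eta=n^{-\alpha/4}$ and $\rho'=\rho/\eta$. Let $T$ be the averaging operator that keeps each non-root independently with probability $\eta$ and resamples every pair that meets a non-root that was not kept. Then $T\chi_H=\eta^{t(H)}\chi_H$.

Put $g=Tf^{>d}$, so that $\mathbb E_Q[g^2]\le\eta^{2d}$. The function $g=Tf-Tf^{\le d}$ is efficient, because the $n^{O(d)}$ coefficients of $Tf^{\le d}$ can be hardwired.

**Step 1. A distribution under which $g$ is small.** The *type* of a non-root is the pair consisting of its label and its vector $y\in\{\pm1\}^R$ of signs to the roots. For $\lambda\in\Lambda\cup\{\bot\}$, let $\nu_\lambda$ be the distribution of the type of a vertex with label $\lambda$:

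$$\nu_\lambda(\lambda,y)=\prod_{s\in R}\frac{1+W(\ell(s),\lambda)y_s}{2}.$$

Define a randomized map $\Phi$ on graphs $G^0$ with vertex set $[n]\setminus R$ as follows.

1. For each non-root $u$, choose $\lambda_u\in\Lambda$ and $y_u\in\{\pm1\}^R$ uniformly. Use $y_u$ as the signs from $u$ to the roots.
2. Declare $u$ *active* with probability $\nu_{\lambda_u}(\lambda_u,y_u)$.
3. Multiply each $G^0_{uv}$ by an independent sign. Its mean is $W(\lambda_u,\lambda_v)$ if $u$ and $v$ are both active, and $0$ otherwise.

If $G^0$ is uniform, then $\Phi(G^0)\sim Q$.

Suppose instead that $G^0$ has a planted clique containing each vertex independently with probability $2^r\rho'$. Give $u$ the label $\lambda_u$ if it is active and in the clique, and the label $\bot$ otherwise. The types are then independent, with common distribution

$$\beta(\lambda,y)=\frac{\rho'}{|\Lambda|}\nu_\lambda(\lambda,y),\qquad\beta(\bot,y)=2^{-r}-\sum_{\lambda\in\Lambda}\beta(\lambda,y)=2^{-r}(1-O(\rho')).$$

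Given the types, the pairs of non-roots are independent with the means prescribed by $W$. Write $\mathbb E_\beta$ for expectation over these types and this graph.

Except with negligible probability, the clique has at most $(n-r)^{1/2-\alpha/2}$ vertices. Applying Lemma 4.2 to $h(G^0)=\mathbb E\,g(\Phi(G^0))^2$ gives

$$\mathbb E_\beta[g^2]\le n^2\eta^{2d}+\mathrm{negl}.\tag{4}$$

**Step 2. Undoing the resampling.** The resampling in $T$ acts on types by *thinning*: each type is kept with probability $\eta$ and is otherwise redrawn from $\nu_\bot$. Define signed measures of total mass one by

$$\pi_0=\rho'\mathop{\mathbb E}_{\lambda\sim\Lambda}\nu_\lambda+(1-\rho')\nu_\bot,\qquad\pi_\lambda=\eta^{-1}\nu_\lambda-(\eta^{-1}-1)\nu_\bot\quad(\lambda\in\Lambda).$$

Thinning maps $\pi_\lambda$ to $\nu_\lambda$. It maps $\pi_0$ to the distribution of the type of an unforced vertex in $P$.

For a placement of the forced labels, take the product measure with the factor $\pi_\lambda$ at a vertex with forced label $\lambda$ and the factor $\pi_0$ elsewhere. Average over all placements, and let $w$ be the density of the result with respect to $\beta^{\otimes(n-r)}$. By linearity,

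$$\mathbb E_P[f^{>d}]=\mathbb E_\beta[wg].\tag{5}$$

**Step 3. The density has bounded norm.** Let $\phi_0$ and $\phi_\lambda$ be the densities of $\pi_0$ and $\pi_\lambda$ with respect to $\beta$. We have $\phi_0=1+O(\rho')$ pointwise and $\mathbb E\phi_0=1$. The function $\phi_\lambda$ equals $|\Lambda|/\rho$ on types with label $\lambda$, has absolute value at most $2/\eta$ on types with label $\bot$, and vanishes elsewhere. The measure $\pi_\lambda$ has total variation norm at most $2/\eta$. Therefore

$$\mathbb E\phi_0^2=1+O(\rho'^2),\qquad\mathbb E\phi_0\phi_\lambda=1+O(\rho'/\eta),\qquad|\mathbb E\phi_\lambda\phi_{\lambda'}|\le C:=\frac{2|\Lambda|}{\eta\rho}.$$

Let $Z$ be the number of vertices shared by two independent placements. Expanding $w^2$ gives

$$\mathbb E_\beta[w^2]\le e^{O(n\rho'^2+b\rho'/\eta)}\,\mathbb E[C^Z].$$

Moreover,

$$\mathbb E[C^Z]\le\sum_j\binom bj\Big(\frac{bC}{n-r}\Big)^j\le e^{b^2C/(n-r)}.$$

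All three exponents are $o(1)$ by the conditions on $k$ and $b$ in Definition 4.1. Thus $\mathbb E_\beta[w^2]=O(1)$. Now (3) follows from (4), (5) and the Cauchy–Schwarz inequality. □

### 4.3 Estimating $L$

Call a planted model *$q$-partite* if $\Lambda$ can be split into $q$ classes such that $W$ vanishes on pairs of labels from the same class. Let $\delta=n^{-\alpha/2}$. The next result is unconditional.

**Proposition 4.4.** *Suppose that one of the following holds.*

- *(a) The model is $q$-partite and $k\le n^{1/(2q)-\alpha}$.*
- *(b) $(2k)^D\le n$.*

*Then there is a randomized polynomial-time algorithm that takes the model and a graph $G$ and outputs a number $X(G)\in[-\delta,\delta]$ such that*

$$\mathop{\mathbb E}_{G\sim Q}\big|\,\mathbb E[X(G)\mid G]-(L(G)-1)\big|=\mathrm{negl}.$$

*In case (a), it runs in time $n^{1+o(1)}$ given random access to its input.*

*Proof.* A *shape* of order $t$ is a set $H$ of pairs from the disjoint union $R\sqcup[t]$ that covers $[t]$ and contains no pair inside $R$. There are $n^{o(1)}$ shapes of order at most $D$. The non-roots are exchangeable under $P$, so $c_H$ is well defined for shapes, and

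$$L-1=\sum_{t=1}^D\frac1{t!}\sum_{H\text{ of order }t}c_H\sum_\varphi\chi_{\varphi(H)}.$$

Here $\varphi$ ranges over the injections $[t]\to[n]\setminus R$.

Let $H$ be a shape, and let $S\subseteq[t]$ be an independent set of $H$. We estimate the term of $H$ as follows.

1. Sample the labels of $t$ non-roots, conditioned on none being $\bot$. The terms of (1) give the distribution of the number of forced labels among them. Let $\hat c_H$ be $p_t$ times the product of $W$ over the pairs of $H$.
2. Choose a uniformly random injection $\varphi_0:[t]\setminus S\to[n]\setminus R$.
3. Compute $Y=\sum_\varphi\chi_{\varphi(H)}(G)$, where $\varphi$ ranges over the injective extensions of $\varphi_0$.
4. Return $X_H=\hat c_H\,(n-r)_{t-|S|}\,Y/t!$.

This estimate is unbiased for every $G$, and $|\hat c_H|\le(2\rho)^t$.

Since $S$ is independent, each summand of $Y$ is a fixed sign times $\prod_{i\in S}a_i(\varphi(i))$, where the signs $a_i(u)$ are explicit. Hence $\pm Y$ is the coefficient of $\prod_{i\in S}x_i$ in

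$$\prod_u\Big(1+\sum_{i\in S}a_i(u)x_i\Big),$$

where $u$ ranges over the non-roots outside the image of $\varphi_0$. Keeping only multilinear monomials, we compute this coefficient in time $n^{1+o(1)}$.

*Case (a).* If $c_H\ne0$, then the graph that $H$ induces on $[t]$ is $q$-colorable. We therefore discard all shapes that have no independent set $S\subseteq[t]$ of size at least $t/q$. For each remaining shape, we find such a set by exhaustive search. Let $\tilde X=\sum_HX_H$.

Extensions of $\varphi_0$ with different images give different characters, because $H$ covers $S$. Thus $\mathbb E_Q[Y^2]\le|S|!\,n^{|S|}$. The degree of $Y$ is at most $D(D+r)$, so Lemma 3.1 gives $\|Y\|_D\le n^{|S|/2+o(1)}$. Taking norms over both $G\sim Q$ and the coins,

$$\|X_H\|_D\le(2k)^t\,n^{-t/(2q)+o(1)}\le n^{-\alpha+o(1)}.$$

Summing over the shapes gives $\|\tilde X\|_D\le n^{-\alpha+o(1)}$.

*Case (b).* Take $S=\emptyset$ for every shape. Then $|\sum_HX_H|\le n^{o(1)}(2k)^D\le n^{1+o(1)}$. Let $\tilde X$ be the average of $n^4$ independent copies of this sum. Hoeffding's inequality gives $\|\tilde X-(L-1)\|_D\le n^{-1+o(1)}$.

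Since $D\to\infty$, we have $k=n^{o(1)}$. The first inequality of (2) with $d=0$, together with Lemma 3.1, gives $\|L-1\|_D\le n^{-1/2+o(1)}$. So again $\|\tilde X\|_D\le n^{-\alpha+o(1)}$.

In both cases, output $X=\tilde X$ if $|\tilde X|\le\delta$, and $X=0$ otherwise. The average bias is at most

$$\mathbb E\big[|\tilde X|\,\mathbf 1_{|\tilde X|>\delta}\big]\le\|\tilde X\|_D^D/\delta^{D-1}\le n^{-(\alpha/2-o(1))D},$$

which is negligible. □

Combining Propositions 4.3 and 4.4, every efficient $f$ satisfies

$$\mathbb E_P[f]=\mathbb E_{G\sim Q}\big[f(G)(1+X(G))\big]+\mathrm{negl},\tag{6}$$

where the expectation on the right includes the coins of $X$.

## 5 Pseudorandom Planting

*Proof of Theorem 1.2.* Let $\Lambda=V(F)$ and $k=|\Lambda|\log^2n$, with no roots and no forced labels. Let $W$ be $+1$ on the edges of $F$, $-1$ on its non-edges and $0$ on the diagonal.

- For Item 1, also set $W=0$ inside each part, and take $D=\lfloor(\log n)^{1/3}\rfloor$. Case (a) of Proposition 4.4 holds with $\alpha/2$ in place of $\alpha$.
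- For Item 2, take $\alpha=1/4$ and $D=\lfloor\min\{(\log n)^{1/3},\ \log n/\log(2k)\}\rfloor$. Then $D\to\infty$ and case (b) holds.

The sampler repeats the following steps until it accepts, for at most $\lceil\log^2n\rceil$ rounds.

1. Sample $G\sim P$ together with its labeling.
2. Draw independent copies $X_1,\dots,X_m$ of $X(G)$, where $m=\lceil\log n\rceil$. Let
$$\omega=\sum_{j=0}^m(-1)^jX_1\cdots X_j.$$
3. Accept with probability $\omega/2$.

We always have $|\omega-1|\le2\delta$, so each round accepts with probability $1/2-o(1)$. In a given round, some label is missing with probability at most $|\Lambda|e^{-\log^2n}$. Hence, except with negligible probability, the sampler accepts a graph in which every label appears. It outputs this graph and one vertex of each label. In the exceptional case it outputs a fixed graph containing $F$. The running time follows from Proposition 4.4.

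Let $x(G)=\mathbb E[X(G)\mid G]$ and $\bar\omega(G)=\mathbb E[\omega\mid G]$. The function $\bar\omega$ is efficient. By independence,

$$\bar\omega\cdot(1+x)=1-(-x)^{m+1}=1+\mathrm{negl}.$$

For any polynomial-size test $A$, identity (6) now gives

$$\mathbb E_P[A\bar\omega]=\mathbb E_Q[A\bar\omega(1+x)]+\mathrm{negl}=\mathbb E_Q[A]+\mathrm{negl}.$$

Taking $A=1$ shows that $\mathbb E_P[\bar\omega]=1+\mathrm{negl}$. Up to a negligible error, the test $A$ accepts the output with probability $\mathbb E_P[A\bar\omega]/\mathbb E_P[\bar\omega]$, and this equals $\mathbb E_Q[A]+\mathrm{negl}$. □

## 6 Revealing Two Names

Set

$$n=N^{2000},\qquad\alpha=\tfrac1{10},\qquad k=n^{3/20},\qquad\delta=n^{-1/20},\qquad D=\lfloor(\log n)^{1/3}\rfloor.$$

### 6.1 The Initial Distribution and the Simulator

Let $\Lambda=[N]\times\{0,1\}\times\{\pm1\}$. For $i\ne j$, let

$$W\big((i,0,\sigma),(j,1,\tau)\big)=\sigma\tau F(i,j).$$

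Extend $W$ symmetrically, and let it vanish on all other pairs. This pattern is $2$-partite.

The set of names is

$$\Omega=\{(u,v,\sigma,\tau):u,v\in[n],\ u\ne v,\ \sigma,\tau\in\{\pm1\}\}.$$

For $z=(u,v,\sigma,\tau)$ and $z'=(u',v',\sigma',\tau')$, define $\mathsf{Dec}(G,z,z')=\sigma\tau'G_{uv'}$.

Let $\mu$ be the following distribution of $(G,z_1,\dots,z_N)$.

1. Choose the names $z_i=(u_i,v_i,\sigma_i,\tau_i)$ uniformly, subject to all $2N$ vertices being distinct.
2. Give $u_i$ the label $(i,0,\sigma_i)$ and $v_i$ the label $(i,1,\tau_i)$.
3. Label the other vertices and sample $G$ as in Definition 4.1.

Under $\mu$, we always have $\mathsf{Dec}(G,z_i,z_j)=F(i,j)$ for $i\ne j$.

The simulator chooses $G$ and $z$ uniformly. It then chooses $z'$ uniformly among the names that share no vertex with $z$ and satisfy $\mathsf{Dec}(G,z,z')=\mathsf{Dec}(G,z',z)=F(i,j)$. Given $G$, the density of $(z,z')$ with respect to the uniform distribution on $\Omega^2$ is

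$$e_{ij}(z,z')=\frac{n(n-1)}{(n-2)(n-3)}\,\mathbf 1_{\{u,v\}\cap\{u',v'\}=\emptyset}\,\big(1+F(i,j)\sigma\tau'G_{uv'}\big)\big(1+F(i,j)\sigma'\tau G_{u'v}\big).$$

Averaging over the signs shows that both marginals of $e_{ij}$ are exactly uniform. This is why names contain signs. On its support, $e_{ij}$ lies between $4$ and $5$.

For $I\subseteq[N]$, let $e_I=\prod_{\{i,j\}\subseteq I}e_{ij}(z_i,z_j)$. In the rest of this section, expectations without a subscript are over uniform graphs, independent uniform names and any internal coins, as applicable.

**Lemma 6.1.** *For every $I\subseteq[N]$ with $|I|\le4$, there is a number $Y_I(G,z_I)\in[-2\delta,2\delta]$, computed by a randomized polynomial-time algorithm, such that every efficient $f$ satisfies*

$$\mathbb E_\mu[f(G,z_I)]=\mathbb E\big[f\,e_I\,(1+Y_I)\big]+\mathrm{negl}.$$

*Proof.* Condition on $z_I$ and on the signs in the other names. The result is a planted model whose roots are the $2|I|$ vertices of $z_I$ and whose forced labels belong to the other names. We have $b^2|\Lambda|\le16N^3\le kn^{-\alpha}$, and case (a) of Proposition 4.4 holds with $q=2$.

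Apply (6) for each setting of the pairs inside $R$. The joint density of $z_I$ and these pairs is $\theta_Ie_I$, for an explicit constant $\theta_I=1+O(1/n)$. Define $Y_I$ by $1+Y_I=\theta_I(1+X)$, where the algorithm first samples the signs of the other names. Set $Y_I=0$ if two names in $z_I$ share a vertex. □

### 6.2 The Linear System

Call $G$ *good* if its sign matrix, with zero diagonal, has operator norm at most $C_0\sqrt n$. For a suitable constant $C_0$, a uniform graph is good with probability $1-e^{-\Omega(n)}$ [Ver18, Corollary 4.4.8]. Goodness can be tested in polynomial time. By Lemma 6.1, it therefore also fails with negligible probability under $\mu$.

Fix a good $G$ throughout this subsection. Regard $m_{ij}=e_{ij}-1$ as the operator $(m_{ij}h)(z)=\mathbb E_{z'}[m_{ij}(z,z')h(z')]$ on $L^2(\Omega)$. Its kernel is bounded and has zero row and column means. Furthermore,

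$$\|m_{ij}\|=O(n^{-1/2}).\tag{7}$$

To see this, drop the constant and the indicator from $e_{ij}$. This changes the kernel by a function whose absolute value has row and column means $O(1/n)$, and so by an operator of norm $O(1/n)$. What remains of $m_{ij}$ is a sum of three kernels. Up to row and column signs, they are $G_{uv'}$, $G_{u'v}$ and $G_{uv'}G_{u'v}$. Their norms are $O(\|G\|/n)$, $O(\|G\|/n)$ and $O(\|G\|^2/n^2)$.

Let $\mathcal I$ be the family of subsets of $[N]$ of size at most two. For $I\in\mathcal I$, consider functions of $z_I$ on the support of $e_I$, with norms and inner products taken under the probability density $e_I$. Let $\mathcal V_I$ be the space of functions $h$ such that $e_Ih$ averages to zero over each single variable, for every value of the other variable. In particular, $\mathcal V_\emptyset=\mathbb R$, and $\mathcal V_{\{i\}}$ consists of the functions of mean zero. Let $\Pi_I$ be the orthogonal projection onto $\mathcal V_I$. The next lemma is a version of the Hoeffding decomposition.

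**Lemma 6.2.** *Every function $A$ on the support of $e_{ij}$ can be written as $A=\sum_{I\subseteq\{i,j\}}A_I$, where $A_I\in\mathcal V_I$, $A_\emptyset=\mathbb E[e_{ij}A]$ and $\|A_I\|_\infty=O(\|A\|_\infty)$. Moreover, every $\Pi_I$ has norm $O(1)$ on $L^\infty$.*

*Proof.* Let $a(z)=\mathbb E_{z'}[e_{ij}A]-A_\emptyset$ and $a'(z')=\mathbb E_z[e_{ij}A]-A_\emptyset$. Both have mean zero. For functions $A_i,A_j$ of mean zero, the remainder $A_{ij}=A-A_\emptyset-A_i-A_j$ lies in $\mathcal V_{\{i,j\}}$ exactly when

$$A_i+m_{ij}A_j=a,\qquad A_j+m_{ij}^{\mathsf T}A_i=a'.$$

By (7), this system has a unique solution. The solution has mean zero, and its $L^2$ norm is $O(\|A\|_\infty)$. Since the kernel $m_{ij}$ is bounded, the same equations bound its $L^\infty$ norm by $O(\|A\|_\infty)$.

Functions of one variable are orthogonal to $\mathcal V_{\{i,j\}}$, so $A_{ij}=\Pi_{\{i,j\}}A$. This bounds $\Pi_{\{i,j\}}$. The bounds for $|I|\le1$ are immediate. □

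Let $\mathcal V=\bigoplus_{I\in\mathcal I}\mathcal V_I$, with the sum of the inner products of its components. Let $\mathbf 1\in\mathcal V$ have component $1$ at $\emptyset$ and $0$ elsewhere. Draw all the numbers $Y_I(G,z_I)$ of Lemma 6.1, of which there are polynomially many. Define a random operator $M$ on $\mathcal V$ by

$$(Mh)_I=\sum_{J\in\mathcal I}\Pi_I\mathop{\mathbb E}_{z_{J\setminus I}}\Big[\frac{e_{I\cup J}}{e_I}\,(1+Y_{I\cup J})\,h_J\Big].$$

Equivalently, for all $g,h\in\mathcal V$,

$$\langle g,Mh\rangle=\sum_{I,J\in\mathcal I}\mathop{\mathbb E}_{z_{I\cup J}}\big[e_{I\cup J}\,(1+Y_{I\cup J})\,g_Ih_J\big].\tag{8}$$

Let $\|h\|_*=\max_I\|h_I\|_{200}$. This norm is close enough to $L^2$ to give a contraction, and close enough to $L^\infty$ to give pointwise bounds.

**Lemma 6.3.** *For all large $N$ and every outcome of the numbers $Y_I$, the operator $\mathrm{Id}-M$ has norm at most $1/2$ with respect to $\|\cdot\|_*$. Moreover, $\|(\mathrm{Id}-M)\mathbf 1\|_*=O(\delta)$.*

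*Proof.* Write the $(I,J)$ block of $M$ as $B_{IJ}+E_{IJ}$, where $B_{IJ}$ is obtained by setting $Y_{I\cup J}=0$. Extend both operators to all functions by composing them with $\Pi_J$.

The functions $e_{I\cup J}$ are bounded. Jensen's inequality and Lemma 6.2 therefore show that $B_{IJ}$ has norm $O(1)$ and $E_{IJ}$ has norm $O(\delta)$, on both $L^2$ and $L^\infty$. Also, $B_{II}$ is the identity on $\mathcal V_I$.

Suppose that $I\ne J$. Then $|I\cap J|\le1$, so for $g\in\mathcal V_I$ and $h\in\mathcal V_J$,

$$\langle g,B_{IJ}h\rangle=\mathbb E\Big[(e_Ig)(e_Jh)\prod_{i\in I\setminus J}\ \prod_{j\in J\setminus I}(1+m_{ij})\Big].$$

Expand the product. The term with no factor $m_{ij}$ vanishes, because we can average over a variable that lies in exactly one of $I$ and $J$. In particular, $B_{I\emptyset}=0$ for $I\ne\emptyset$, which gives the second claim.

Every other term has a kernel $K(a,b)$, where $a=z_{I\setminus J}$ and $b=z_{J\setminus I}$. This kernel is a product containing at least one factor $m_{ij}(a_i,b_j)$. Its operator norm satisfies

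$$\|K\|^4\le\mathbb E\big[K(a,b)K(a',b)K(a,b')K(a',b')\big].$$

Fix all variables on the right except $a_i$ and $b_j$. The integrand becomes $m_{ij}(a_i,b_j)\psi(a_i)\psi'(b_j)$ with $\psi$ and $\psi'$ bounded. By (7), we obtain $\|K\|=O(n^{-1/8})$.

Apply this bound for each value of the shared variable, if there is one, and then use the Cauchy–Schwarz inequality. It follows that $B_{IJ}$ has norm $O(n^{-1/8})$ on $L^2$.

By Riesz–Thorin interpolation between $L^2$ and $L^\infty$, the norm of $B_{IJ}$ on $L^{200}$ is $O(n^{-1/800})$ for $I\ne J$, and the norm of every $E_{IJ}$ is $O(\delta)$. Since $|\mathcal I|\le N^2=n^{1/1000}$, the norm of $\mathrm{Id}-M$ is $O(n^{1/1000-1/800})=o(1)$. □

### 6.3 Putting It All Together

*Proof of Theorem 1.4.* The algorithm $\mathsf{Setup}$ repeats the following steps for at most $n$ rounds. It outputs the first accepted sample, or the last sample if none is accepted.

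1. Sample $(G,z_1,\dots,z_N)\sim\mu$. If $G$ is not good, reject the sample.
2. Draw independent copies $M_1,\dots,M_n$ of $M$ for this graph, and compute
$$h=\sum_{t=0}^n(\mathrm{Id}-M_t)\cdots(\mathrm{Id}-M_1)\mathbf 1.$$
3. Let $\omega=\sum_{J\in\mathcal I}h_J(z_J)$, and accept with probability $\omega/2$.

The space $\mathcal V$ has dimension $\mathrm{poly}(N)$, so this takes polynomial time. The output is always in the support of $\mu$, which gives perfect correctness. Each name has $O(\log n)=O(\log N)$ bits.

We check that $\omega/2$ is a probability. Lemma 6.3 gives $\|h-\mathbf 1\|_*=O(\delta)$. Every point in the support of $e_J$ has probability at least $|\Omega|^{-2}\ge1/(16n^4)$. Hence $\|\cdot\|_\infty\le2n^{1/50}\|\cdot\|_{200}$ on each $\mathcal V_J$, and

$$|\omega-1|=O(N^2n^{1/50}\delta)=o(1).$$

It also follows that some round accepts, except with negligible probability. For the finitely many $N$ that are too small for these bounds, $\mathsf{Setup}$ simply outputs a sample of $\mu$.

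We turn to security. For good $G$, let $\bar M$ and $\bar h$ be the means of $M$ and $h$ given $G$. By independence, $\bar h=\sum_{t=0}^n(\mathrm{Id}-\bar M)^t\mathbf 1$. Hence

$$\|\bar M\bar h-\mathbf 1\|_*=\|(\mathrm{Id}-\bar M)^{n+1}\mathbf 1\|_*\le2^{-n}.\tag{9}$$

Let $A(G,z_i,z_j)$ be a polynomial-size test, which we may assume is deterministic. For good $G$, decompose it as in Lemma 6.2, and regard $(A_I)_{I\subseteq\{i,j\}}$ as a vector $\mathbf A\in\mathcal V$. This vector can be computed by evaluating $A$ on all pairs of names and solving a linear system. So each function $\mathbf 1_{\mathrm{good}}A_I\bar h_J$ is efficient and depends on at most four names.

Applying Lemma 6.1 to each of these polynomially many functions, and then (8) and (9), we obtain

$$\begin{aligned}
\mathbb E_\mu[\mathbf 1_{\mathrm{good}}A\,\omega]
&=\sum_{I\subseteq\{i,j\}}\ \sum_{J\in\mathcal I}\mathbb E_\mu\big[\mathbf 1_{\mathrm{good}}A_I\bar h_J\big]\\
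&=\mathbb E\big[\mathbf 1_{\mathrm{good}}\langle\mathbf A,\bar M\bar h\rangle\big]+\mathrm{negl}\\
&=\mathbb E\big[\mathbf 1_{\mathrm{good}}A_\emptyset\big]+\mathrm{negl}\\
&=\mathbb E[e_{ij}A]+\mathrm{negl}.
\end{aligned}$$

Taking $A=1$ gives $\mathbb E_\mu[\mathbf 1_{\mathrm{good}}\,\omega]=1+\mathrm{negl}$. Therefore $A$ accepts the real view with probability $\mathbb E[e_{ij}A]+\mathrm{negl}$. It accepts the simulated view with probability $\mathbb E[e_{ij}A]$. □

*Proof of Corollary 1.5.* For Item 1, apply Theorem 1.4 to a symmetric $2N\times2N$ matrix with $F(x,N+y)=(-1)^{f(x,y)}$. Publish $G$, give the first $N$ names to Alice, and give the others to Bob. They send $z_x$ and $z_{N+y}$. The referee decodes $f(x,y)$, and the referee's view can be simulated from this value.

For Item 2, let $s$ be the secret bit. Set $F(i,j)=(-1)^s$ on the edges of the given graph and $F(i,j)=1$ elsewhere. Publish $G$. Party $i$ receives $z_i$ and a share of $s$ in an independent $3$-out-of-$N$ Shamir scheme, which has $O(\log N)$ bits. Edges and triples recover $s$. The view of a non-edge, or of a single party, can be simulated without $s$. □

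## 7 Refutation

**Lemma 7.1.** *Let $K\le k\le n$. Suppose that a circuit $C$ refutes $K$-cliques in $\mathcal G(n,pp')$ with probability $\varepsilon$. Then some circuit of size $\mathrm{poly}(|C|,n,1/\varepsilon)$ either refutes $K$-cliques in $\mathcal G(k,p')$ with probability $\varepsilon/4$, or refutes $k$-cliques in $\mathcal G(n,p)$ with probability $\varepsilon/2$.*

*Proof.* For an $n$-vertex graph $G$, let

$$a(G)=\Pr_{G'\sim\mathcal G(n,p')}[C\text{ accepts }G\cap G'].$$

Then $\mathbb E_{G\sim\mathcal G(n,p)}[a(G)]\ge\varepsilon$.

*Case 1: some graph $G$ has a $k$-clique $S$ and satisfies $a(G)\ge\varepsilon/4$.* Hardwire $G$. By averaging, we can also hardwire the pairs of $G'$ that are not inside $S$ while keeping the acceptance probability at least $\varepsilon/4$. The remaining input is the $k$-vertex graph $G'[S]$. Every $K$-clique of $G'[S]$ is a clique of $G\cap G'$. So the resulting circuit refutes $K$-cliques in $\mathcal G(k,p')$ with probability $\varepsilon/4$.

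*Case 2: every graph $G$ with a $k$-clique satisfies $a(G)<\varepsilon/4$.* By Hoeffding's inequality and a union bound, there is a list of $O(n^2/\varepsilon^2)$ graphs $G'$ whose empirical average estimates $a(G)$ to within $\varepsilon/10$ for all $G$ simultaneously. Hardwire this list, and accept $G$ if the estimate is at least $3\varepsilon/8$.

No graph with a $k$-clique is accepted. Every graph with $a(G)\ge\varepsilon/2$ is accepted, and these graphs have probability at least $\varepsilon/2$. □

*Proof of Theorem 1.3.* Suppose that $p\le p'$. Adding independent random edges maps $\mathcal G(n,p)$ to $\mathcal G(n,p')$ and preserves cliques. Fixing the best choice of added edges gives $\kappa(p)\le\kappa(p')$.

Now let $0<a<\kappa(p)$ and $0<a'<\kappa(p')$. Both are less than $1$. Put $k=\lceil n^a\rceil$ and $K=\lceil n^{aa'}\rceil$, so that $K\le\lceil k^{a'}\rceil\le k$.

Suppose that, for infinitely many $n$, polynomial-size circuits refute $K$-cliques in $\mathcal G(n,pp')$ with inverse-polynomial probability. Then one of the two outcomes of Lemma 7.1 occurs infinitely often. The first contradicts $a'<\kappa(p')$, because $n=\mathrm{poly}(k)$. The second contradicts $a<\kappa(p)$. A circuit that refutes cliques of one size also refutes all larger cliques, so $\kappa(pp')\ge aa'$. This proves that $\kappa(pp')\ge\kappa(p)\kappa(p')$.

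If $\kappa(p)>0$, then $\kappa(p^j)\ge\kappa(p)^j>0$ for every $j$. By monotonicity, $\kappa$ is positive on all of $(0,1)$. This proves the equivalence.

Finally, assume Conjecture 1.1, and suppose that $\kappa(1/2)<a<1/2$. Then, for infinitely many $n$, a polynomial-size circuit $C$ refutes $\lceil n^a\rceil$-cliques in $\mathcal G(n,1/2)$ with probability $n^{-c}$. Given an $n_0$-vertex graph $G$, run $C$ on $n^{c+1}$ independent samples of $\mathrm{Emb}(G)$.

- If $G\sim\mathcal G(n_0,1/2)$, then some run accepts with probability at least $0.9-o(1)$, by Lemma 3.2 with $k=1$.
- If $G$ has a clique of size at least $\lceil n^a\rceil$, then no run accepts.

Since $n^a=n_0^{a+o(1)}$, this contradicts the conjecture. Thus $\kappa(1/2)\ge1/2$, and

$$\kappa(p)\ge2^{-\lceil\log_2(1/p)\rceil}\ge p/2.\qquad\square$$
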